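# The limits of sparsity in estimating trans-ancestry genetic correlation with a small cohort

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much sparse genetic effects can improve the estimation of trans-ancestry genetic correlation from two genome-wide association studies (GWAS) of sizes $n\ge n_z$. We assume Gaussian genotypes and errors, known heritabilities, and known, well-conditioned, short-range linkage disequilibrium (LD). The effects are i.i.d. across $p$ variants, with an unknown joint law satisfying a fourth-moment bound. On average at most $m$ variants are causal, and $n_z=o(m)$.

The minimax squared length of a confidence interval has order $\min\{1,\ n_z^{-1}+(m/n)\log(1+p/(mn_z))\}$. Thus, sparsity can improve the rate only if $mn_z\ll p$. When $n\ll p\ll nn_z$, we also obtain exact constants. If $mn_z\gg p$, the interval based on the estimator of Zhao, Yang and Zhu can be shortened at most by the factor $(1-h_\beta^2)^{1/2}$, where $h_\beta^2$ is the heritability in the large study. If also $m\gg n$, it cannot be shortened to first order. If $mn_z/p$ has a positive finite limit and $m\log p\ll n$, the optimal length solves an extremal problem for entire functions. As that limit decreases to zero, the normalized squared half-length tends to $4/\pi$, whereas soft thresholding of independent variants gives $2$.

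**Keywords.** GWAS; Minimax lower bound; Polygenic risk score; Sparsity; Trans-ancestry genetic correlation.

## 1 Introduction

Trans-ancestry genetic correlation summarizes how well the effects of genetic variants agree between two populations (Brown et al., 2016). Often one population has a biobank-scale GWAS and the other has only a small cohort. For this design, Zhao, Yang and Zhu (2022) build a polygenic score from the large study, correlate it with the trait in the small cohort, and rescale the result to account for prediction error and LD. Their estimator uses every variant. They suggest that penalization or thresholding would make it more efficient when signals are sparse. We ask how much can be gained in this way, or in any other way.

Two difficulties arise. The first is that the small cohort has fewer individuals than there are causal variants. Guo et al. (2019) obtain optimal rates for genetic correlation under sparsity, but they need consistent sparse regression in both studies. For linear and quadratic functionals of one sparse vector, the rate changes at $m\asymp\sqrt p$ (Collier et al., 2017), and no second sample size is involved. The second difficulty is bias. Thresholding removes variants whose effects are weak in the large population, and these may carry much of the heritability in the small one. Zhao and Zhu (2022) study screened scores for independent variants. Xue and Zhao (2023) and Fu et al. (2024) derive limiting distributions for LD score regression and for polygenic scores. These analyses concern particular procedures.

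This paper gives lower bounds for all procedures, together with estimators that attain them. We work in a Gaussian model with known LD and heritabilities, in which the joint law of the effects is unknown and $n_z=o(m)$. The transition occurs at $m\asymp p/n_z$, so its location is set by the small cohort. Suppose that $n\ll p\ll nn_z$. Well above the transition, the only possible gain comes from reducing the residual variance in the large GWAS. This remains true when the effects in that GWAS can be estimated consistently. At the transition, and for $m\log p\ll n$, we find the exact optimum and its dependence on LD. Toward the sparse end of the transition, coordinatewise shrinkage of independent variants loses a factor of at least $\pi/2$ in squared length.

Our arguments build on several earlier ideas. The duality between bias–variance trade-offs and two-point tests follows Donoho (1994) and Armstrong and Kolesár (2018). Polyanskiy and Wu (2019) combine this duality with complex analysis in mixture problems. Lemma 1 is a conditional central limit theorem in the spirit of Reeves (2017). Subtracting a pilot fit to reduce noise is familiar from mixed-model association testing (Loh et al., 2015) and the debiased lasso (Javanmard and Montanari, 2018).

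Section 2 introduces the model. Section 3 gives the minimax rate and the limits on improving the marginal estimator. Section 4 treats the transition, and Section 5 discusses what remains open. The appendix contains all proofs.

## 2 Modeling framework

### 2.1 Model setups and assumptions

We observe two studies of the same $p$ variants:

- Population-I GWAS: $(X,y)$, where $X\in\mathbb R^{n\times p}$ and $y=X\beta+\epsilon$;
- Population-II GWAS: $(Z,y_z)$, where $Z\in\mathbb R^{n_z\times p}$ and $y_z=Z\alpha+\epsilon_z$.

Limits are taken as $p\to\infty$ unless stated otherwise.

**Condition 1.**

(a) The rows of $X$ and $Z$ are i.i.d. $N(0,\Sigma_X)$ and $N(0,\Sigma_Z)$. The entries of $\epsilon$ and $\epsilon_z$ are i.i.d. centered normal with variances $\sigma_\epsilon^2=1-h_\beta^2$ and $1-h_\alpha^2$, for fixed $h_\beta,h_\alpha\in(0,1)$. The objects $X,Z,\epsilon,\epsilon_z$ and $(\beta,\alpha)$ are independent.

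(b) Both LD matrices have unit diagonal and eigenvalues in $[1/K,K]$ for a constant $K$, and $\max_j\sum_k|\Sigma_{Z,jk}|\le K$. For every odd $l\geq1$,
$$\kappa_{l,p}=p^{-1}\sum_{j,k}(\Sigma_{X,jk})^l\,\Sigma_{Z,jk}\longrightarrow\kappa_l .$$

(c) We have $n_z\to\infty$, $n_z\le n$, $n_z=o(m)$ and $m\le p$.

The row-sum bound holds for LD blocks of bounded size. Entrywise powers of a correlation matrix are correlation matrices, so $\kappa_{l,p}\in[1/K,K]$. The limit $\kappa_1$ is the quantity $b_1(\Sigma_X\Sigma_Z)$ of Zhao, Yang and Zhu (2022).

**Condition 2.** The pairs $(\beta_j,\alpha_j)$ are i.i.d. with mean zero, and
$$E\beta_j^2=\frac{h_\beta^2}{p},\quad E\alpha_j^2=\frac{h_\alpha^2}{p},\quad P\{(\beta_j,\alpha_j)\ne0\}\le\frac mp,\quad pE(\beta_j^4+\alpha_j^4)\le\frac1{n_z}.$$

Let $\mathcal P_m$ be the class of these effect laws. Because $n_z=o(m)$, the last requirement eventually holds for every spike-and-slab law with causal fraction $m/p$ and a fixed standardized slab having finite fourth moments. The target is
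$$\varphi=\operatorname{Corr}(\beta_j,\alpha_j)=\frac{\beta^T\alpha}{\|\beta\|\|\alpha\|}+O_p(n_z^{-1/2}).$$

Estimators may be randomized. They may use all individual-level data, as well as $m,h_\beta,h_\alpha,\Sigma_X$ and $\Sigma_Z$. Our lower bounds therefore also cover methods that use summary statistics or independent reference panels.

### 2.2 Optimality criterion and the marginal estimator

Fix $\gamma\in(0,1/2)$ and let $q=\Phi^{-1}(1-\gamma)$, where $\Phi$ is the standard normal distribution function. Define
$$R_m(\widehat\varphi)=\inf\Big\{r\geq0:\ \sup_{\mathcal P_m}\max\big[P(\widehat\varphi-\varphi>r),\,P(\widehat\varphi-\varphi<-r)\big]\le\gamma\Big\},\qquad R_m=\inf_{\widehat\varphi}R_m(\widehat\varphi).$$
Thus, $R_m$ is the smallest half-length of a fixed-length confidence interval whose error probability is at most $\gamma$ on each side.

The estimator of Zhao, Yang and Zhu (2022), written with finite-$p$ traces, is
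$$G^M=\frac1{h_\alpha S}\cdot\frac{y_z^TZX^Ty}{\|y_z\|\,\|ZX^Ty\|},\qquad S^{-2}=\frac{\operatorname{tr}(\Sigma_X^2\Sigma_Z)}{p\,\kappa_{1,p}^2}+\frac{p}{nh_\beta^2\kappa_{1,p}}.$$
Our exact constants concern the regime in which variants outnumber participants but $G^M$ is consistent.

**Condition 3.** We have $n=o(p)$, $p=o(nn_z)$ and $h_\alpha^2mn_z/p\to\lambda\in(0,\infty]$.

## 3 Estimation with sparse genetic effects

### 3.1 Minimax rate

**Theorem 1.** *Under Conditions 1 and 2, for all large $p$,*
$$R_m^2\asymp\min\Big\{1,\ \frac1{n_z}+\frac mn\log\Big(1+\frac p{mn_z}\Big)\Big\},$$
*with constants depending only on $K,h_\beta,h_\alpha$ and $\gamma$.*

The nontrivial upper bound is attained by soft thresholding the marginal z-scores at level $\{2\log(1+p/(mn_z))\}^{1/2}$. If $mn_z/p$ is bounded away from zero, the second term has order $p/(nn_z)$, as it does without sparsity.

### 3.2 Limits on improving the marginal estimator

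**Theorem 2.** *Under Conditions 1–3,*
$$R_m(G^M)\sim R_0:=q\Big(\frac{p}{nn_zh_\alpha^2h_\beta^2\kappa_1}\Big)^{1/2}.$$
*If in addition $\lambda=\infty$, the following hold.*

*(a) $\liminf R_m/R_0\ge(1-h_\beta^2)^{1/2}$.*

*(b) If $m\log p=o(n)$, then $R_m/R_0\to(1-h_\beta^2)^{1/2}$.*

*(c) If $n=o(m)$, then $R_m/R_0\to1$, so $G^M$ is asymptotically minimax.*

Part (b) separates prediction from inference. For example, take $n=p^{0.9}$, $m=p^{0.8}$ and $n_z=p^{0.3}$. Then $\beta$ can be estimated consistently in Euclidean norm, while the shrinkage factor $S$ of the marginal score tends to zero. Nevertheless, when $h_\beta^2=0.3$, the best interval is asymptotically only about $16\%$ shorter than the one based on $G^M$.

## 4 Optimal scores at the transition

Let $\mathcal H$ be the real Hilbert space of odd entire functions
$$F(b)=\sum_{l\text{ odd}}F_l\frac{b^l}{\sqrt{l!}},\qquad \|F\|^2=\sum_lF_l^2<\infty .$$
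For an odd function $\psi$ that is square integrable under $N\sim N(0,1)$, write $\psi^\#(b)=E\psi(b+N)$. This map is an isometry onto $\mathcal H$, and $(\psi^\#)_l$ is the $l$th normalized Hermite coefficient of $\psi$ (Bargmann, 1961). With $\iota(b)=b$, define
$$\|F\|_\kappa^2=\sum_l\frac{F_l^2}{\kappa_l},\qquad J_t(F)=\sup_{b\in\mathbb R}|F(b)-b|+t\|F\|_\kappa,\qquad \Omega(t)=\inf_{F\in\mathcal H}J_t(F).$$
Here $F(b)$ is the mean response of a score to a variant with standardized effect $b$. The first term of $J_t$ measures the worst-case bias. The second measures the noise from null variants.

**Theorem 3.** *Under Conditions 1–3, if $\lambda<\infty$ and $m\log p=o(n)$, then*
$$R_m\sim\frac{\sigma_\epsilon}{h_\beta}\sqrt{\frac mn}\ \Omega\Big(\frac q{\sqrt\lambda}\Big).$$

LD heterogeneity thus enters through the moments $\kappa_1,\kappa_3,\ldots$, whereas $R_0$ involves only $\kappa_1$. The next result describes both ends of the transition.

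**Theorem 4.** *Suppose that all $\kappa_l$ lie in $[1/K,K]$.*

*(a) For every $t>0$, $\Omega(t)<t/\sqrt{\kappa_1}$. As $t\downarrow0$, $\Omega(t)\sim t/\sqrt{\kappa_1}$.*

*(b) As $t\to\infty$, $\Omega(t)^2\sim(8/\pi)\log t$.*

*(c) As $t\to\infty$, the infimum of $J_t(\psi^\#)^2$ over odd $\psi$ with $|\psi(z)|\le|z|$ is asymptotic to $4\log t$. Soft thresholding attains this value to first order.*

Appendix B.1 constructs z-scores $w$ that behave like $N(c\Sigma_X\beta,\Sigma_X)$, where $c\sim\sqrt n/\sigma_\epsilon$. Our estimators use a genetic-predicted trait $Zv$, with weights $v$ computed from $w$:
$$\widehat\varphi(v)=\frac{y_z^TZv}{n_z\,c\,h_\alpha h_\beta}.\tag{1}$$
Call $\psi$ a *shrinkage rule* if it is odd and Lipschitz, $|\psi(z)|\le|z|$, and $\psi(z)-z$ is bounded. Scalar functions act on vectors coordinatewise.

**Corollary 1.** *In the setting of Theorem 3,*
$$\lim_{\lambda\downarrow0}\ \lim_{p\to\infty}\ \frac{nh_\beta^2R_m^2}{m\sigma_\epsilon^2\log(1/\lambda)}=\frac4\pi .$$
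*If also $\Sigma_X=\Sigma_Z=I$, then, with the infimum taken over shrinkage rules,*
$$\lim_{\lambda\downarrow0}\ \inf_\psi\ \lim_{p\to\infty}\ \frac{nh_\beta^2R_m\{\widehat\varphi(\psi(w))\}^2}{m\sigma_\epsilon^2\log(1/\lambda)}=2 .$$

## 5 Discussion

Our results show when sparsity can improve the estimator of Zhao, Yang and Zhu (2022), and by how much. The least favorable laws place the whole genetic covariance on variants whose z-scores in the large GWAS have bounded means. A parametric model for the joint law would allow extrapolation from strong variants to these weak ones. Any further gain obtained in that way depends on the model.

Several questions remain open. For $n/\log p\lesssim m\lesssim n$, Theorem 2 only places the limiting ratio between $(1-h_\beta^2)^{1/2}$ and $1$. The constant $4/\pi$ is proved as an iterated limit, and we do not claim it when $mn_z/p$ vanishes polynomially fast. The lower bounds carry over to any larger model, but the upper bounds use Gaussian genotypes and known LD and heritabilities. We have not examined finite-sample performance.

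## Appendix A: Lower bounds

In all appendices, $C$ depends only on $K,h_\beta,h_\alpha,\gamma$ and on quantities declared fixed. We write $\|a\|_Z^2=a^T\Sigma_Za$. Stochastic orders hold along every sequence of effect laws in $\mathcal P_m$.

We repeatedly use the following observation. Suppose that two effect laws have correlations $\pm\varphi_*$ and that their data distributions are at total variation distance less than $1-2\gamma$. Then $R_m\ge\varphi_*$. Otherwise, the sign of some estimator would distinguish them with both error probabilities at most $\gamma$.

### A.1 One additional individual

**Lemma 1.** *Let $a\in\mathbb R^p$, $x\sim N(0,I)$ and $N\sim N(0,1)$ be independent. Put $Y=x^Ta+sN$ and $d=\|a\|^2+s^2-1$, where $0<s_0\le s\le1$. For every nonrandom $a_0$,*
$$E_x\,\mathrm{KL}\{\mathcal L(Y\mid x)\,\|\,N(x^Ta_0,1)\}\le\tfrac12\|Ea-a_0\|^2+C(s_0)\{\|Eaa^T\|_F^2+Ed^2\}.$$

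*Proof.* Replacing $a_0$ by $Ea$ decreases the left side by exactly $\frac12\|Ea-a_0\|^2$. Centering $a$ does not increase $\|Eaa^T\|_F$. It replaces $Ed^2$ by at most $C\{Ed^2+\|Eaa^T\|_F^2\}$, since $\|Ea\|^2\le\|Eaa^T\|_F$. We may therefore assume that $Ea=a_0=0$.

Given $a$, the law $P_a$ of $(x,Y)$ is $N(0,I+A)$, where
$$A=\begin{pmatrix}0&a\\a^T&d\end{pmatrix}.$$
With $Q=N(0,I)$, we have $\mathrm{KL}(P_a\|Q)=(d-\log s^2)/2$. Let $\mathcal E=\{|d|\le s^2/4\}$. On $\mathcal E^c$, both this divergence and $\|a\|^2$ are at most $Cd^2$. If $P(\mathcal E)<1/2$, then $Ed^2$ is bounded below, and convexity proves the claim.

Otherwise, take an independent copy $a'$ and put $r=a^Ta'$. On $\mathcal E\cap\mathcal E'$ we have $|r|\le1-3s^2/4$, and Gaussian integration gives
$$\int\frac{dP_a\,dP_{a'}}{dQ}=\det(I-AA')^{-1/2}=\{(1-r)^2-dd'\}^{-1/2}\le1+r+C(r^2+d^2+d'^2).$$
The integral is finite because the symmetric matrix
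$$(I+uA)^{-1}+(I+uA')^{-1}-I=(I+uA)^{-1}(I-u^2AA')(I+uA')^{-1}$$
is nonsingular for all $u\in[0,1]$, and hence positive definite. Moreover, $Er^2=\|Eaa^T\|_F^2$ and $E(r1_{\mathcal E}1_{\mathcal E'})=\|E(a1_{\mathcal E^c})\|^2\le CEd^2$. Now split the mixture according to $\mathcal E$, use convexity, and bound the divergence of the first component by its $\chi^2$-divergence. ∎

### A.2 Least favorable effects

Fix $0<\eta<\min(1/4,1-h_\alpha^2)$. Let $(b,u)$ have a finitely supported law that is invariant under $(b,u)\mapsto(-b,-u)$, with $|b|\le B$, $u=\pm1$ and $E(ub)>0$. Choose $0<\sigma\le1$, $0<\theta\le h_\alpha$ and $m_1\to\infty$ such that
$$m_1\le(1-\eta)m,\qquad \rho:=m_1/p\le1/2,\qquad m_1B^2\le h_\beta^2n,\qquad n_z\theta^2\le m_1.\tag{2}$$
Take copies $(b_j,u_j)$ of $(b,u)$ and indicators $I_j\sim\mathrm{Bernoulli}(\rho)$ and $I_j'\sim\mathrm{Bernoulli}(\eta m/p)$. Define
$$\beta_j^\circ=\frac{\sigma I_jb_j}{\sqrt n},\qquad \alpha_j^\circ=\frac{\theta I_ju_j}{\sqrt{m_1}},\qquad \beta_j=\beta_j^\circ+I_j'\beta_j',\qquad \alpha_j=\pm\alpha_j^\circ+I_j'\alpha_j' .\tag{3}$$
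Here $\beta_j'$ and $\alpha_j'$ are centered normal, with variances chosen to meet Condition 2, and all ingredients are independent. The two laws in (3) have correlations $\pm\varphi_*$, where
$$\varphi_*=\frac{\sigma\theta E(ub)}{h_\alpha h_\beta}\sqrt{\frac{m_1}n}.\tag{4}$$
They belong to $\mathcal P_m$ whenever
$$8(m_1B^4/n^2+\theta^4/m_1)+C/m\le1/n_z.\tag{5}$$
Let $\delta_p$ be the total variation distance between the two data distributions.

**Lemma 2.** *Assume (2). Suppose either that $\sigma=\sigma_\epsilon$, or that $\sigma^2=1-\eta$, $n=o(m)$ and $m_1B^2=o(n)$.*

*(a) There are constants $C,C_0\geq1$, not depending on $B,\theta,m_1$ or the law of $(b,u)$, such that*
$$\delta_p\le C\{e^{C_0B^2}n_z\theta^2\rho+n_z\theta^4/m_1\}^{1/2}+o(1).$$

*(b) Suppose that the law of $(b,u)$ is fixed, $\rho\to0$, $m_1=o(n)$, $n_z\theta^2=o(m_1)$, and*
$$\frac{n_z\theta^2\rho}{1-\eta}\sum_{l\text{ odd}}\kappa_l\frac{\{E(ub^l)\}^2}{l!}\longrightarrow q_*^2$$
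*for some $q_*\in[0,\infty)$. Then $\limsup\delta_p\le2\Phi(q_*)-1$.*

*Proof.* **Step 1: Reduction.** Let $L=\{j:I_j'=1\}$. Since $n_z=o(m)$, the Hanson–Wright inequality and a net argument give $\|Z_LZ_L^T/(\eta m)-I\|=o_p(1)$. The same holds for $X_L$ when $n=o(m)$.

Given $X,Z,L$, the primed effects and the errors contribute independent Gaussian vectors to $y$ and $y_z$. With probability tending to one, their covariance matrices dominate $\sigma^2I$ and $(1-\eta-\theta^2)I$. Hence, up to $o(1)$ in total variation, the data are obtained by adding noise to
$$y=X\beta^\circ+\sigma e,\qquad y_z=\pm Z\alpha^\circ+(1-\eta-\theta^2)^{1/2}e_z,$$
where $e$ and $e_z$ are standard normal. The added noise does not depend on the sign. It suffices to compare the laws $P_\pm$ of this reduced experiment.

**Step 2: Posterior moments.** Work under $P_+$. For a set $J$ of one or two variants, let $\mathcal G_J$ be generated by all data and all effects outside $J$. Subtract those effects and standardize the errors. The remaining observation is $N(\mu,I)$, where $\mu$ depends on the effects in $J$ and
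$$\|\mu\|^2\le\Xi:=C\sum_{j\in J}\big(B^2\|x_j\|^2/n+\theta^2\|z_j\|^2/m_1\big).$$
Here $x_j$ and $z_j$ are the columns of $X$ and $Z$.

Under $N(0,I)$, the likelihood ratio of $N(\mu,I)$ has $k$th moment at most $e^{6\Xi}$ for $k=2,4$. The likelihood ratio of the mixture is at least $(1-\rho)^2\ge1/4$. By (2), Hölder's inequality and the $\chi^2$ moment generating function, $Ee^{6\Xi}\le Ce^{C_0B^2}$. Bayes' formula now gives
$$E\Big|E\Big(\prod_{j\in J}I_ju_j\ \Big|\ \mathcal G_J\Big)\Big|^k\le C\rho^{k|J|}e^{C_0B^2},\qquad k=2,4.\tag{6}$$

Let $\mathcal D_i$ consist of $(X,y)$ and the first $i$ individuals of Population II. Jensen's inequality and (6) yield
$$E\|E(\alpha^\circ\mid\mathcal D_i)\|^2\le C\theta^2\rho e^{C_0B^2},\qquad E\|E(\alpha^\circ\alpha^{\circ T}\mid\mathcal D_i)\|_F^2\le\theta^4\big(m_1^{-1}+C\rho^2e^{C_0B^2}\big).$$
Also, $E(\|\alpha^\circ\|_Z^2-\theta^2)^2\le C\theta^4/m_1$.

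For a statistic $\widehat a=\widehat a(X,y)$, let $Q_\pm$ keep the law of $(X,y,Z)$ and draw $y_z\sim N(\pm Z\widehat a,(1-\eta)I)$. Apply the chain rule for divergence, using Lemma 1 conditionally on each $\mathcal D_i$ with $a=\Sigma_Z^{1/2}\alpha^\circ/\sqrt{1-\eta}$. This gives
$$\mathrm{KL}(P_\pm\|Q_\pm)\le C\sum_{i=0}^{n_z-1}E\|E(\alpha^\circ\mid\mathcal D_i)-\widehat a\|^2+Cn_z\theta^4\big(m_1^{-1}+\rho^2e^{C_0B^2}\big).\tag{7}$$
Taking $\widehat a=0$ and applying Pinsker's inequality proves (a).

**Step 3: The exact constant.** Put
$$g(z)=E(ue^{bz-b^2/2}),\qquad \xi=X^Te/\|e\|\sim N(0,\Sigma_X),\qquad \Gamma_j=\rho^{-1}E(I_ju_j\mid\mathcal G_{\{j\}}).$$
The following limits are uniform in $j$. We have $P(I_j=0)\to1$, $\|x_j\|^2/n\to1$, $\|e\|^2/n\to1$ and $\theta^2\|z_j\|^2/m_1\to0$ in probability. Thus, the likelihood ratio of each value $(b,u)$ in Step 2 is $e^{b\xi_j-b^2/2}+o_p(1)$. It follows that $\Gamma_j-g(\xi_j)\to0$ in probability, and in $L^2$ by (6).

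Next,
$$E\Big(\frac{\sum_{k\ne j}x_j^Tx_k\beta_k^\circ}{\sigma\sqrt n}\Big)^2\le\frac{C\rho(n^2+np)}{n^2}=C(\rho+m_1/n)\to0 .$$
Hence $x_j^Ty/(\sigma\sqrt n)-\xi_j=o_p(1)$. Approximating $g$ by bounded Lipschitz functions shows that $g(\xi_j)$ is within $o(1)$ in $L^2$ of a function of $(X,y)$. Conditional expectation is an $L^2$ contraction, so
$$\max_{i,j}E\{E(\Gamma_j\mid\mathcal D_i)-g(\xi_j)\}^2\to0.$$

Take $\widehat a=E(\alpha^\circ\mid X,y)$. Since $n_z\theta^2\rho=O(1)$, the right side of (7) tends to zero. The Hermite coefficients of $g$ are $g_l=E(ub^l)/\sqrt{l!}$, which vanish for even $l$. Mehler's formula gives $Eg(\xi_j)g(\xi_k)=\sum_lg_l^2(\Sigma_{X,jk})^l$. Consequently,
$$E\|Z\widehat a\|^2=n_z\theta^2\rho\Big\{\sum_l\kappa_lg_l^2+o(1)\Big\}\longrightarrow(1-\eta)q_*^2 .$$
The total variation distance between $Q_+$ and $Q_-$ is $E\{2\Phi(\|Z\widehat a\|/\sqrt{1-\eta})-1\}$. Concavity of $\Phi$ on $[0,\infty)$ proves (b). ∎

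### A.3 Lower bound in Theorem 1

First, take $\beta_j=h_\beta I_jU_j/\sqrt m$ and
$$\alpha_j^\pm=h_\alpha I_j\big(\pm\varphi_*U_j+\sqrt{1-\varphi_*^2}\,V_j\big)/\sqrt m,$$
with independent $I_j\sim\mathrm{Bernoulli}(m/p)$ and standard normal $U_j,V_j$. By convexity, the divergence between the data distributions is at most $Cn_zE\|\alpha^+-\alpha^-\|^2\le Cn_z\varphi_*^2$. Thus, $R_m\gtrsim n_z^{-1/2}$.

Let $x=p/(mn_z)$ and $D^2=(m/n)\log(1+x)$. Because $R_m$ is nonincreasing in $n$, it remains to prove $R_m\gtrsim D$ when $D$ is below a small constant. Use (3) with $\sigma=\sigma_\epsilon$, $b=\pm B$ and $u=\operatorname{sign}(b)$. Let $c_0$ be a small constant.

- If $x\ge1$, choose $m_1=m/2$, $B^2=C_0^{-1}\log(1+x)$ and $\theta=c_0$. Then $e^{C_0B^2}n_z\rho\le1$.
- If $x<1$, choose $m_1=h_\beta^2\min(m,n)/32$, $B=1$ and $\theta^2=c_0^2p/\{n_z\min(m,n)\}$. Small $D$ implies $p\le nn_z$, so $\theta\le c_0$.

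In both cases, (2) and (5) hold for small $c_0$ and large $p$, and (4) gives $\varphi_*\asymp D$. Lemma 2(a) gives $\delta_p\le Cc_0+o(1)<1-2\gamma$. ∎

### A.4 Lower bounds in Theorem 2

Conditions 1 and 3 with $\lambda=\infty$ allow us to choose
$$\max(\sqrt p,\ p/n_z)\ll m_1\ll\min(m,n).$$
Fix $B>0$, and take $b=\pm B$ and $u=\operatorname{sign}(b)$. Define $\theta$ by
$$n_z\theta^2\rho\sum_{l\text{ odd}}\kappa_lB^{2l}/l!=(1-2\eta)q^2.$$
Then $\theta\to0$ and $n_z\theta^2/m_1\asymp p/m_1^2\to0$. Hence (2) and (5) hold, and Lemma 2(b) applies with $q_*<q$. By (4),
$$\liminf\frac{R_m}{R_0}\ge\sigma\Big\{\frac{(1-2\eta)\kappa_1B^2}{\sum_{l\text{ odd}}\kappa_lB^{2l}/l!}\Big\}^{1/2}.$$
We may always use $\sigma=\sigma_\epsilon$, and we may use $\sigma^2=1-\eta$ if $n=o(m)$. Let $B$ and $\eta$ decrease to zero. ∎

### A.5 Lower bound in Theorem 3

For a finitely supported odd signed measure $\nu$, define $G_\nu\in\mathcal H$ by $(G_\nu)_l=\int b^l\,d\nu/\sqrt{l!}$. Then $\int F\,d\nu=\langle F,G_\nu\rangle$ for all $F\in\mathcal H$. Write $\|\nu\|=|\nu|(\mathbb R)$ and $\|G\|_*^2=\sum_l\kappa_lG_l^2$. Let $\mathcal N$ be the linear span of the functions $e_s(b)=be^{sb^2/2}$, $-1<s<0$. The following lemma is proved in Appendix C.1.

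**Lemma 3.** *For every $t>0$,*
$$\Omega(t)=\sup\Big\{\int b\,d\nu:\ \|\nu\|\le1,\ \|G_\nu\|_*\le t\Big\}=\inf_{f\in\mathcal N}J_t(\iota-f),$$
*where the supremum is over finitely supported odd signed measures.*

Let $t=q/\sqrt\lambda$, and take a feasible $\nu$ with $\int b\,d\nu>0$. In (3), draw $b$ from $|\nu|/\|\nu\|$ and let $u$ be the sign of $\nu(\{b\})$. Set $\theta=h_\alpha\|\nu\|$, $m_1=(1-2\eta)m$ and $\sigma=\sigma_\epsilon$.

Since $n_z\ll m\asymp p/n_z\ll n$, conditions (2) and (5) hold. Lemma 2(b) applies with $q_*^2\le(1-2\eta)\lambda t^2/(1-\eta)<q^2$. Therefore, for large $p$,
$$R_m\ge\frac{\sigma_\epsilon}{h_\beta}\sqrt{\frac{(1-2\eta)m}n}\int b\,d\nu .$$
Optimize over $\nu$ and let $\eta\downarrow0$. ∎

## Appendix B: Upper bounds

For a matrix $M$ of bounded operator norm and $a,a'\in\{\alpha,\beta\}$, Condition 2 gives
$$\operatorname{Var}(a^TMa')\le C\{pE(\alpha_1^4+\beta_1^4)+p^{-1}\}\le C/n_z,\qquad E\|\alpha\|_1\le h_\alpha\sqrt m.\tag{8}$$
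Suppose that $v$ is computed from Population I. Given $(\alpha,v)$, the statistic $y_z^TZv/n_z$ is an average of $n_z$ i.i.d. products of jointly normal variables. Each product has
$$\text{mean }\ \alpha^T\Sigma_Zv,\qquad\text{variance }\ (\|\alpha\|_Z^2+1-h_\alpha^2)\|v\|_Z^2+(\alpha^T\Sigma_Zv)^2.\tag{9}$$
The standardized third absolute moments are universally bounded, so the central limit theorem holds uniformly.

### B.1 Construction of the z-scores

Let $\widetilde\beta$ be a pilot estimate based on $n_0$ individuals of Population I. Denote the remaining data by $(X_1,y_1)$, and put
$$y^*=y_1-X_1\widetilde\beta,\qquad \widehat c=\frac{n-n_0}{\|y^*\|},\qquad \widetilde w=\frac{X_1^Ty^*}{\|y^*\|}+\widehat c\,\Sigma_X\widetilde\beta .$$
The choice $n_0=0$, $\widetilde\beta=0$ gives the marginal z-scores.

Let $\delta=\beta-\widetilde\beta$ and $s^2=\sigma_\epsilon^2+\delta^T\Sigma_X\delta$. Given the effects, the pilot and $y^*$,
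$$X_1^Ty^*/\|y^*\|\sim N\big(\|y^*\|\Sigma_X\delta/s^2,\ \ \Sigma_X-\Sigma_X\delta\delta^T\Sigma_X/s^2\big).$$
Adding an independent $N\Sigma_X\delta/s$ to its centered version produces a vector $\widetilde\xi\sim N(0,\Sigma_X)$ that is independent of the conditioning variables. Also, $\|y^*\|/s^2-\widehat c=O_p(1)$. Hence, if $\|\delta\|=O_p(1)$,
$$\widetilde w=\widehat c\,\Sigma_X\beta+\widetilde\xi+\widetilde e,\qquad\|\widetilde e\|=O_p(1).\tag{10}$$

Suppose now that $m\log p=o(n)$, and choose $m\log p\ll n_0\ll n$. By Bernstein's inequality, the pilot statistic $\Sigma_X^{-1}X_0^Ty_0/n_0$ has maximum-norm error at most $C\sqrt{\log p/n_0}$ with probability tending to one. Hard thresholding at twice this level gives $\|\delta\|^2=O_p(m\log p/n_0)=o_p(1)$.

There is therefore a deterministic $c\sim\sqrt n/\sigma_\epsilon$ such that $P(\widehat c\ge c)\to1$ uniformly over $\mathcal P_m$. Put $r=\min(1,c/\widehat c)$ and $w=r\widetilde w+\sqrt{1-r^2}\,\xi'$, with an independent $\xi'\sim N(0,\Sigma_X)$. Then
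$$w=c\Sigma_X\beta+\xi+e,\qquad\|e\|=O_p(1),\tag{11}$$
where $\xi\sim N(0,\Sigma_X)$ is independent of the effects.

### B.2 Upper bound in Theorem 1

The estimator $0$ gives $R_m\le1$. For the other bound, use the marginal z-scores. Let $\psi_T$ be soft thresholding at $T=\sqrt{2\log(1+x)}$, where $x=p/(mn_z)$. Apply (1) with $v=\psi_T(\widetilde w)/\kappa_{1,p}$ and with $\widehat c$ in place of $c$.

By (8) and (10), $\widehat c=\sqrt n\{1+O_p(n_z^{-1/2})\}$ and
$$\alpha^T\Sigma_Z\widetilde w/\widehat c=\kappa_{1,p}h_\alpha h_\beta\varphi+O_p(n_z^{-1/2}).\tag{12}$$
Thresholding changes the left side by at most $TK\|\alpha\|_1/\widehat c=O_p(T\sqrt{m/n})$.

The function $\psi_T$ is 1-Lipschitz and $E\psi_T(N)^2\le e^{-T^2/2}$. Thus, $\|v\|^2=O_p\{n+p/(1+x)\}$. By (9), the squared sampling error is
$$O_p\Big(\frac1{n_z}+\frac mn\cdot\frac x{1+x}\Big).$$
Since $x/(1+x)\le\log(1+x)$, the bound follows. ∎

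### B.3 An expansion for nonlinear scores

Let $\psi_1$ and $\psi_2$ be odd functions whose suprema and Lipschitz constants are bounded uniformly in $p$. Define
$$v(w)=w/\kappa_{1,p}-\psi_1(w)-\Sigma_Z^{-1}\psi_2(w),\qquad s_p^2=E\|v(\xi)\|_Z^2/p,$$
$$f_j(b)=\sum_k\Sigma_{Z,jk}\,\psi_1^\#(\Sigma_{X,jk}b)+\psi_2^\#(b),\qquad \bar f=p^{-1}\sum_jf_j .$$

**Lemma 4.** *Assume Conditions 1–3 and $m\log p=o(n)$. If $\lambda<\infty$ or $\psi_1=\psi_2=0$, then*
$$ch_\alpha h_\beta\{\widehat\varphi(v(w))-\varphi\}=-pE\{\alpha_1\bar f(c\beta_1)\}+\sqrt{p/n_z}\,\{s_pN_p+o_p(1)\},$$
*where $N_p$ converges in distribution to $N(0,1)$. The first term is at most $h_\alpha\sqrt m\sup|\bar f|$ in absolute value.*

*Proof.* The last assertion follows from (8). For the expansion, we evaluate the mean and variance in (9).

The map $v$ is Lipschitz, so deleting $e$ from (11) changes the mean by $O_p(1)$. By (8), the linear part of the mean is $ch_\alpha h_\beta\varphi+O_p(\sqrt{n/n_z})$. Both errors are $o_p(\sqrt{p/n_z})$.

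With $e$ deleted, the nonlinear part is $-\sum_j\alpha_jH_j$, where $H_j=\sum_k\Sigma_{Z,jk}\psi_1(w_k)+\psi_2(w_j)$. Define $H_j^0$ by replacing each $w_k$ in $H_j$ with $c\Sigma_{X,kj}\beta_j+\xi_k$. The omitted sum $c\sum_{i\ne j}\Sigma_{X,ki}\beta_i$ is independent of $\alpha_j$ and has second moment at most $Cn/p$. The row-sum bound therefore gives
$$E\sum_j|\alpha_j|\,|H_j-H_j^0|\le C\sqrt{n/p}\ E\|\alpha\|_1=o(\sqrt m).$$
This is $o(\sqrt{p/n_z})$ when $\lambda<\infty$.

Given the effects, $\sum_j\alpha_jH_j^0$ is $C\|\alpha\|$-Lipschitz in $\xi$. By the Gaussian Poincaré inequality, it equals $\sum_j\alpha_jf_j(c\beta_j)+O_p(1)$. This last sum has independent terms, variance $O(1)$ and mean $pE\{\alpha_1\bar f(c\beta_1)\}$.

Finally, $\|v(w)-v(\xi)\|=O_p(\sqrt n)$, and the Poincaré inequality gives $\|v(\xi)\|_Z=s_p\sqrt p+O_p(1)$. The squared mean in (9) is $O_p(n)$. Thus, the variance in (9) is $p\{s_p^2+o_p(1)\}$, and the central limit theorem completes the proof. ∎

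### B.4 Upper bounds in Theorem 2

Use the marginal z-scores $\widetilde w$. Given $(\alpha,\widetilde w)$, the statistic $h_\alpha SG^M$ is the uncentered sample correlation of $n_z$ normal pairs with correlation
$$r=\frac{\alpha^T\Sigma_Z\widetilde w}{(\|\alpha\|_Z^2+1-h_\alpha^2)^{1/2}\|\widetilde w\|_Z}.$$
By (8) and (10),
$$\|\widetilde w\|_Z^2=\{p\kappa_{1,p}+nh_\beta^2\operatorname{tr}(\Sigma_X^2\Sigma_Z)/p\}\{1+O_p(n_z^{-1/2})\}.$$
Together with (12), this gives $r=h_\alpha S\{\varphi+O_p(n_z^{-1/2})\}$. Since $S^2\sim nh_\beta^2\kappa_1/p\to0$, the variable $h_\alpha S\sqrt{n_z}(G^M-\varphi)$ converges to $N(0,1)$ along every sequence of effect laws. Hence $R_m(G^M)\sim R_0$, which also completes (c). For (b), apply Lemma 4 with $\psi_1=\psi_2=0$, so that $s_p^2=1/\kappa_{1,p}$. ∎

### B.5 Upper bound in Theorem 3

Let $t=q/\sqrt\lambda$ and $\eta>0$. By Lemma 3, choose $f\in\mathcal N$ with $J_t(\iota-f)\le\Omega(t)+\eta$. For $-1<s<0$, the function $e_s$ is the transform of
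$$z\mapsto(1+s)^{-3/2}z\exp\{sz^2/(2+2s)\}.$$
Hence $f=\psi^\#$ for an odd, bounded and Lipschitz $\psi$.

Choose an odd, bounded and Lipschitz $\psi_1$ within Gaussian $L^2$ distance $\eta$ of the function with Hermite coefficients $(\psi^\#)_l/\kappa_l$. Set
$$\psi_2(z)=\psi(z)-\frac1p\sum_{j,k}\Sigma_{Z,jk}\,E\psi_1\Big(\Sigma_{X,jk}z+\sqrt{1-(\Sigma_{X,jk})^2}\,N\Big).$$
This function is odd, uniformly bounded and uniformly Lipschitz, and it makes $\bar f=f$ exactly. Its Hermite coefficients are $(\psi^\#)_l-\kappa_{l,p}(\psi_1^\#)_l$, so its Gaussian $L^2$ norm is at most $K\eta+o(1)$.

Mehler's formula and the triangle inequality give $\limsup s_p\le\|\iota-f\|_\kappa+C\eta$, where $C$ depends only on $K$. By Lemma 4,
$$\limsup\frac{ch_\beta}{\sqrt m}R_m\le\sup|f|+t(\|\iota-f\|_\kappa+C\eta)\le\Omega(t)+(1+Ct)\eta.$$
Let $\eta\downarrow0$. ∎

## Appendix C: The extremal problem

We use the standard formulas
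$$\|F\|^2=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,dA(z),\qquad |F(z)|\le\|F\|e^{|z|^2/2},$$
where $dA$ is area measure. The inner product is extended bilinearly to complex coefficients. For $|s|<1$, the coefficients of $e_s$ satisfy
$$(e_s)_{2j+1}=d_js^j,\qquad d_j=\frac{\sqrt{(2j+1)!}}{2^jj!}\ge1,\qquad \|e_s\|^2=(1-|s|^2)^{-3/2}.\tag{13}$$

### C.1 Proof of Lemma 3

For a feasible $\nu$ and any $F\in\mathcal H$,
$$\int b\,d\nu=\int(\iota-F)\,d\nu+\langle F,G_\nu\rangle\le J_t(F).$$

For the converse, let $E$ be a finite symmetric subset of $\mathbb R$, and put
$$\Omega_E=\min_{F\in\mathcal H}\{\max_E|F-\iota|+t\|F\|_\kappa\}.$$
This is the distance from $(\iota|_E,0)$ to the subspace $\{(F|_E,F)\}$ in the corresponding sum norm. The Hahn–Banach theorem provides a feasible $\nu$ supported on $E$ with $\int b\,d\nu=\Omega_E$, after taking its odd part. Let $E$ increase to a dense set. The minimizers are bounded in $\mathcal H$, and weak convergence implies pointwise convergence. A weak limit point therefore shows that $\Omega(t)\le\lim\Omega_E$. This proves the first equality.

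Let $\Omega'$ be the infimum over $\mathcal N$. It is the distance from $(0,\iota)$ to $\{(f,f):f\in\mathcal N\}$ in $C_0(\mathbb R)\oplus\mathcal H$. By the Hahn–Banach and Riesz theorems, there are a finite signed measure $\nu$ and a function $G\in\mathcal H$ such that $\|\nu\|\le1$, $\|G\|_*\le t$, $\langle\iota,G\rangle=\Omega'$, and
$$\int f\,d\nu=\langle f,G\rangle\tag{14}$$
for all $f\in\mathcal N$. It suffices to extend (14) to every $f\in\mathcal H$ that is bounded on $\mathbb R$. Indeed, we then have $\Omega'=\int f\,d\nu+\langle\iota-f,G\rangle\le J_t(\iota-f)$.

For such an $f$, the function $f(z)e^{iz^2/2}$ has order at most two and is bounded on both edges of the sector $0\le\arg z\le\pi/4$. By the Phragmén–Lindelöf principle, it is bounded in the sector. Using symmetry, and the general growth bound where $|\operatorname{Im}z|\ge|\operatorname{Re}z|$, we obtain
$$|f(z)|\le C_f\,e^{|z||\operatorname{Im}z|}.$$

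Fix $\eta\in(0,1)$ and let $f_r(b)=f(rb)e^{-\eta b^2/2}$. The map $r\mapsto\int f_r\,d\nu$ is holomorphic where $|r||\operatorname{Im}r|<\eta/2$. The map $r\mapsto\langle f_r,G\rangle$ is holomorphic where $|r|^2<1-\eta$.

Differentiating (14) for $e_s$ at $s=-\eta$ shows that (14) holds for all $b^{2j+1}e^{-\eta b^2/2}$. Hence the two maps have the same Taylor series at zero, and they agree for $0\le r<\sqrt{1-\eta}$. Let $\eta\downarrow0$ and then $r\uparrow1$. The functions converge both in $\mathcal H$ and boundedly on $\mathbb R$, so (14) holds for $f$. ∎

### C.2 Proof of Theorem 4(a)

We have $J_t(\iota)=t/\sqrt{\kappa_1}$. The right derivative of $x\mapsto J_t\{\iota-x\sin(k\,\cdot)\}$ at zero is $1-tk/\sqrt{\kappa_1}$, which is negative for large $k$. This proves the strict inequality.

Next, use a multiple of $\delta_B-\delta_{-B}$ in Lemma 3. For fixed $B>0$ and small $t$, this gives
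$$\Omega(t)\ge tB\Big(\sum_{l\text{ odd}}\kappa_lB^{2l}/l!\Big)^{-1/2}.$$
Divide by $t$, let $t\downarrow0$, and then let $B\downarrow0$. ∎

### C.3 Upper bound in Theorem 4(b)

Let $\nu$ be feasible in Lemma 3. Put $a=(4/\pi)\log t$ and $\Lambda(s)=\int be^{sb^2/2}\,d\nu$. This function is entire. Since $\|\nu\|\le1$, we have $|\Lambda(s)|\le\sqrt a$ on the line $\operatorname{Re}s=-1/a$. By (13), $|\Lambda(s)|\le Cat$ for $|s|\le1-1/a$.

Write $\zeta=(s+1/a)/(1-2/a)$, and consider the half-disc $|\zeta|<1$, $\operatorname{Re}\zeta>0$. The bounded harmonic function $\operatorname{Re}\arctan\zeta$ equals $0$ on the diameter and $\pi/4$ on the arc. The maximum principle gives
$$|\Lambda(s)|\le Ca\exp(a\operatorname{Re}\arctan\zeta)\le Ca\exp\{a\operatorname{Re}\zeta/(1-|\zeta|^2)\}.$$
Thus, for every $\eta>0$ there is an $r\in(0,\eta)$ such that, for large $t$,
$$|\Lambda(s)|\le Ca\,e^{(1+\eta)a\operatorname{Re}s}\qquad\text{if }-1/a\le\operatorname{Re}s\le r/2,\quad|\operatorname{Im}s|\le r.\tag{15}$$

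With $x_0=(1+2\eta)a$, Laplace inversion yields
$$\int b\,\Phi\Big(\frac{b^2/2-x_0}{\sqrt a}\Big)d\nu=\frac1{2\pi i}\int_{\operatorname{Re}s=r/2}\Lambda(s)e^{-sx_0+as^2/2}\,\frac{ds}s .\tag{16}$$
Move the parts of the contour with $|\operatorname{Im}s|\ge r$ to the line $\operatorname{Re}s=-1/a$, joining them by horizontal segments. No pole is crossed. By (15) and the bound on that line, the integrand is at most $Ca$ times

- $\exp(-\eta ar/2+ar^2/8)$ on the remaining vertical segment;
- $\exp(-3ar^2/8)$ on the horizontal segments;
- $\exp\{-a(\operatorname{Im}s)^2/2\}$ on the two rays.

Hence (16) is $o(1)$, uniformly in $\nu$. It follows that
$$\int b\,d\nu\le\sup_b|b|\,\Phi\Big(\frac{x_0-b^2/2}{\sqrt a}\Big)+o(1)\le\{1+o(1)\}\sqrt{2x_0}.$$
Since $\eta$ is arbitrary, $\limsup\Omega(t)^2/\log t\le8/\pi$. ∎

### C.4 Lower bound in Theorem 4(b)

Fix $\eta\in(0,1)$. Put $a=(1-\eta)(4/\pi)\log t$ and $k=\lceil a^{3/4}\rceil$, and define
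$$\Lambda(s)=(1+s^2)^2(1-s/2)^{-k}e^{a\arctan s}.$$
On the left half-plane, $\operatorname{Re}\arctan s\le0$. By the Paley–Wiener theorem, $\Lambda(s)=\int_0^\infty e^{sx}g(x)\,dx$ there, for a real $g\in L^2(0,\infty)$. We first show that
$$\int_0^\infty\frac{|g(x)|}{\sqrt{2x}}\,dx\le\frac{1+o(1)}{\sqrt{2a}}.\tag{17}$$

Let $g_0$ be the density of $a+\Gamma$, where $\Gamma$ is a gamma variable with shape $k$ and rate $2$. The Fourier transform of $(g-g_0)(\cdot+a+k/2)$ is $W=UV$, where
$$U(y)=e^{-iky/2}(1-iy/2)^{-k},\qquad V(y)=(1-y^2)^2e^{a\{\arctan(iy)-iy\}}-1 .$$
Boundary values are taken from the left. The function $V$ is continuously differentiable, $V(0)=0$, and
$$|U(y)|=(1+y^2/4)^{-k/2},\qquad|U'(y)|\le k|y||U(y)|,\qquad|V'(y)|\le C(|y|+ay^2)(1+y^2).$$
For fixed $j$, we have $\int|y|^j|U|\,dy=O(k^{-(j+1)/2})$. Since $ak^{-3/2}\le a^{-1/8}$, it follows that
$$\|W\|_2=O(a^{-1/8}k^{-1/4}),\qquad\|W'\|_2=O(a^{-1/8}k^{1/4}),\qquad\|W'\|_1=O(a^{-1/8}).$$

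The Cauchy–Schwarz inequality and Plancherel's theorem give $\|g-g_0\|_1^2\le C\|W\|_2\|W'\|_2=o(1)$. On $[0,a/2]$, where $g_0=0$, Fourier inversion gives $|g|\le C\|W'\|_1/a=o(1/a)$. Because $g_0$ is a probability density on $[a,\infty)$, these two bounds imply (17).

Define $d\nu(b)=\frac12\operatorname{sign}(b)\,g(b^2/2)\,db$. Its total variation is the left side of (17), and $\int e_s\,d\nu=\Lambda(s)$ for $s<0$. Write $\Lambda(s)=\sum_j\Lambda_js^j$ on the unit disc, and set $G_{2j+1}=\Lambda_j/d_j$. By (13), the pair $(\nu,G)$ satisfies (14) on $\mathcal N$. Moreover, $\langle\iota,G\rangle=\Lambda(0)=1$ and
$$\|G\|\le\sup_{|s|<1}|\Lambda(s)|\le4\cdot2^ke^{\pi a/4}=t^{1-\eta+o(1)}.$$

Consequently, for every $f\in\mathcal N$,
$$1=\int f\,d\nu+\langle\iota-f,G\rangle\le\frac{1+o(1)}{\sqrt{2a}}\,J_t(\iota-f),$$
where the $o(1)$ does not depend on $f$. Lemma 3 gives $\Omega(t)\ge\{1-o(1)\}\sqrt{2a}$. Let $\eta\downarrow0$. ∎

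### C.5 Proofs of Theorem 4(c) and Corollary 1

Soft thresholding at $T=2\sqrt{\log t}$ satisfies $\sup|\psi_T^\#-\iota|\le T$ and $\|\psi_T^\#\|\le1/t$. This gives the upper bound in (c).

Conversely, suppose that $|\psi(z)|\le|z|$ and $\sup|\psi^\#-\iota|\le(2-\eta)\sqrt{\log t}$, for a fixed $\eta\in(0,1)$. At $b=(2-\eta)\sqrt{\log t}+2$ we have $\psi^\#(b)\ge2$. The region $|z-b|>\sqrt b$ contributes $o(1)$ to this expectation. Writing $\phi$ for the normal density, the Cauchy–Schwarz inequality gives
$$1\le\int_{|z-b|\le\sqrt b}|\psi(z)|\phi(z-b)\,dz\le\|\psi^\#\|\,\phi(b+\sqrt b)^{-1/2}.$$
Hence $t\|\psi^\#\|_\kappa\ge t^{1-(1-\eta/2)^2-o(1)}$, which exceeds $2\sqrt{\log t}$ for large $t$. This proves (c).

The first assertion of Corollary 1 follows from Theorems 3 and 4(b). For the second, apply Lemma 4 with $\psi_1=\iota-\psi$ and $\psi_2=0$. For independent variants, $\bar f=\iota-\psi^\#$ and $s_p=\|\psi^\#\|$.

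The bias bound in Lemma 4 is asymptotically sharp. Indeed, take (3) with $b=\pm B$, $u=\operatorname{sign}(b)$, $\sigma=\sqrt n/c$, $\theta=h_\alpha$ and $m_1=(1-2\eta)m$. The bias term then has absolute value $h_\alpha\sqrt m\{\sqrt{1-2\eta}\,|\bar f(B)|+o(1)\}$, and $B$ and $\eta$ are arbitrary. Therefore,
$$R_m\{\widehat\varphi(\psi(w))\}\sim\frac{\sigma_\epsilon}{h_\beta}\sqrt{\frac mn}\ J_{q/\sqrt\lambda}(\psi^\#),$$
and Theorem 4(c) completes the proof. ∎
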